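# The Exact Approximation Ratio of Greedy Compressive Summarization

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue et al. (2018) gave a greedy method for compressive summarization with any monotone submodular objective. They proved that it achieves a $\frac12(1-e^{-1/\lambda})$-approximation when every sentence tree has at most $\lambda$ leaves. We determine its exact worst-case ratio for every $\lambda\ge2$, assuming positive chunk lengths. The ratio is given by the root of one explicit equation and equals $\frac1{2\lambda}-\frac{\sqrt5-2}{4\lambda^2}+O(\lambda^{-3})$. It is strictly larger than the known guarantee, and matching examples exist even for ROUGE$_1$ with a single reference. Under the same assumptions we find the exact ratios of two standard modifications. Augmenting every intermediate solution with its best path gives $1/(2\lambda)$. Trying every single starting path gives $1-e^{-1/\lambda}$, and no fixed number of starting paths gives more.

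## 1 Introduction

A compressive summary keeps a rooted subtree, possibly empty, of each sentence's dependency tree, subject to a limit on total length. Sakaue et al. (2018) build such a summary by repeatedly adding the root path with the largest gain per added word. They return this summary or the best single path, whichever is better.

Their guarantee, $\frac12(1-e^{-1/\lambda})$, contains two losses. A chunk shared by several optimal paths is counted up to $\lambda$ times, and a factor $\frac12$ pays for the first optimal path that does not fit. The proof leaves open how much of either loss really occurs. Exact answers are delicate even for $\lambda=1$, which includes extractive summarization. The ratio of the corresponding knapsack algorithm, about $0.42944$, was determined only recently (Baliga et al., 2026).

We settle every $\lambda\ge2$. Our contributions are as follows.

- We prove a stronger guarantee $\rho_\lambda$ for the unchanged algorithm and construct examples that match it (Theorem 1). In particular, both losses are real as $\lambda\to\infty$.
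- We show that augmenting every intermediate solution raises the ratio to exactly $1/(2\lambda)$, so the factor $\frac12$ remains (Theorem 2).
- We show that enumerating one starting path removes the factor $\frac12$, and that enumerating any fixed larger number gains nothing further (Theorem 3). One starting path does not suffice when $\lambda=1$.

| $\lambda$ | Known guarantee | Exact ratio $\rho_\lambda$ | Augmented | One starting path |
|---|---|---|---|---|
| 2 | 0.1967 | 0.2336 | 0.2500 | 0.3935 |
| 3 | 0.1417 | 0.1596 | 0.1667 | 0.2835 |
| 5 | 0.0906 | 0.0975 | 0.1000 | 0.1813 |
| 10 | 0.0476 | 0.0494 | 0.0500 | 0.0952 |

## 2 Related Work

For an ordinary knapsack constraint, returning the better of the greedy solution and the best item goes back to Wolsey (1982) and Khuller et al. (1999). Its guarantee was raised to $0.405$ by Tang et al. (2021) and to $0.427$ by Feldman et al. (2023). Kulik et al. (2021) gave an example with ratio about $0.42945$, and Baliga et al. (2026) closed the gap. Augmenting intermediate solutions gives $\frac12$ (Yaroslavtsev et al., 2020). Enumerating three starting items gives $1-1/e$ (Sviridenko, 2004), and two suffice (Kulik et al., 2021; Feldman et al., 2023).

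We borrow three ideas from these papers: treating the spent budget as continuous time, bounding parts of the optimum separately, and building examples from three optimal items and many small decoys. Our proof of Theorem 2 directly adapts that of Yaroslavtsev et al. (2020). These papers all assume additive costs, whereas paths in a tree share their costs.

For shared costs, Arulselvan (2014) obtained $1-e^{-1/d}$ for set-union knapsack with additive profits, where $d$ bounds the number of items containing an element. Morita et al. (2013) add whole subtrees greedily for a particular objective. Belgi and Nutov (2026) give a polynomial-time $O(\log n)$-approximation for directed submodular orienteering on $n$ vertices, which contains our problem and gives a better guarantee when $\lambda$ is large. Our examples limit the greedy methods defined below; they are not hardness results for the problem. We know of no earlier exact ratio for these methods when $\lambda\ge2$.

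## 3 Problem Formulation and Algorithms

A document is a forest of rooted sentence trees on a set $V$ of chunks. Each tree has at most $\lambda$ leaves. Chunk $v$ has length $\ell_v>0$, and $L$ is the length limit. The objective $g:2^V\to\mathbb R$ is monotone and submodular, with $g(\emptyset)=0$.

Let $P$ be the set of paths that start at a root and have length at most $L$. For $X\subseteq P$, let $V_X$ be the set of chunks on the paths in $X$, and put
$$f(X):=g(V_X),\qquad c(X):=\sum_{v\in V_X}\ell_v .$$
Both functions are monotone and submodular (Sakaue et al., 2018, Appendix A). The problem is to maximize $f(X)$ subject to $c(X)\le L$.

We write $f(Q\mid X):=f(X\cup Q)-f(X)$, and likewise for $c$. A path $p$ *fits* if $c(X+p)\le L$. If $V_p\not\subseteq V_X$, its *density* is $f(p\mid X)/c(p\mid X)$.

The procedure $\mathrm{Greedy}(Z)$ starts from a feasible set $X=Z$. Among the paths that fit and are not contained in $V_X$, it adds one of maximum density, and it repeats until none remains. A path that fails to fit never fits later, so this is equivalent to examining paths by density and discarding those that overflow. We study three algorithms.

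- **Algorithm 1** (Sakaue et al., 2018) returns the better of $\mathrm{Greedy}(\emptyset)$ and the best single path.
- **Algorithm 2** returns the best feasible set $X$ or $X+p$, where $p\in P$ and $X$ is any set held during $\mathrm{Greedy}(\emptyset)$.
- **Algorithm 3**, with parameter $k$, returns the best output of $\mathrm{Greedy}(Z)$ over all feasible $Z$ with $|Z|\le k$.

The *worst-case ratio* of an algorithm is the infimum of its value divided by the optimum, over instances with positive optimum. All our guarantees and examples hold under every tie-breaking rule.

## 4 Exact Approximation Ratios

For real $\lambda\ge1$, put $h:=1/(2\lambda)$. Let $u\in(0,h)$ solve
$$1+ue^{u+h}=h+e^{u-h},\tag{1}$$
and define
$$\rho_\lambda:=\frac{h}{1+ue^{u+h}}.\tag{2}$$
The left side of (1) minus the right side is strictly increasing on $[0,h]$, negative at $0$ and positive at $h$. Hence $u$ exists and is unique.

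**Theorem 1.** *For every integer $\lambda\ge2$, the worst-case ratio of Algorithm 1 is exactly $\rho_\lambda$.*

Substituting $u=xh$ in (1) gives $x^2+4x-1=O(h)$. Therefore
$$\rho_\lambda=\frac1{2\lambda}-\frac{\sqrt5-2}{4\lambda^2}+O(\lambda^{-3}),$$
whereas the known guarantee is $\frac1{2\lambda}-\frac1{4\lambda^2}+O(\lambda^{-3})$. At $\lambda=1$, formula (2) evaluates to about $0.42944$, the value reported by Baliga et al. (2026). Our proof of the guarantee does not cover that case.

The theorem extends to larger greedy steps.

**Corollary 1.** *Let $k$ and $\lambda$ be integers with $1\le k\le\lambda/2$. In Algorithm 1, replace single paths by feasible unions of at most $k$ paths from one sentence. The worst-case ratio is then exactly $\rho_{\lambda/k}$.*

**Theorem 2.** *For every integer $\lambda\ge2$, the worst-case ratio of Algorithm 2 is exactly $1/(2\lambda)$.*

**Theorem 3.** *For all fixed integers $\lambda\ge2$ and $k\ge1$, the worst-case ratio of Algorithm 3 is exactly $1-e^{-1/\lambda}$.*

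In every matching example, lengths can be taken to be word counts, with $g$ counting the distinct words of one reference that occur in the summary. This is a coverage function with weights in $\{0,1\}$. Up to normalization, it is also ROUGE$_1$ for a reference without repeated words.

Theorem 3 fails for $\lambda=k=1$. Take an additive objective and three one-chunk sentences. Two have length $L/2$ and value $1/2$, and the third is denser but has negligible length and value. Every run includes the third, so the ratio approaches $1/2<1-1/e$.

## 5 Conclusion

For $\lambda\ge2$, the guarantee of the greedy summarizer can be improved to $\rho_\lambda$ and no further, even for coverage and ROUGE$_1$. Running it once from each path yields twice the original guarantee. That is also the limit of partial enumeration with any fixed number of paths.

# Appendices

## A Growth of the Greedy Solution

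When proving guarantees, we scale so that $L=1$ and the optimum is $1$. Fix an optimal solution. Let $O_i$ be the set of its maximal paths in sentence $i$, and put $w_i:=c(O_i)$. Then $|O_i|\le\lambda$ and $\sum_iw_i\le1$. We append empty sets $O_i$ when needed.

Let $Z=X_0,X_1,\dots,X_m$ be the sets held by $\mathrm{Greedy}(Z)$. We say that $X_j$ is reached at time $c(X_j)-c(Z)$. Let $X(t)$ be the last set reached by time $t$.

Let $G(t)$ interpolate the values $f(X_j)$ linearly and remain constant after $X_m$ is reached. Its slope $d(t):=G'(t)$ is the density of the path being added, or $0$ after the run ends. We have $f(X(t))\le G(t)\le f(X_m)$. Inequalities involving slopes are asserted outside the finitely many breakpoints.

**Lemma 1.** *Suppose $c(Z)+t+c(q\mid Z)\le1$ for every $q\in Q\subseteq P$. Then*
$$f(Q\mid X(t))\le d(t)\sum_{q\in Q}c(q\mid Z).$$

*Proof.* Since $c(X(t))\le c(Z)+t$ and $c$ is submodular, every $q\in Q$ fits. If $q$ is contained in $V_{X(t)}$, its gain is zero. Otherwise the run has not ended, and the greedy rule gives
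$$f(q\mid X(t))\le d(t)\,c(q\mid X(t))\le d(t)\,c(q\mid Z).$$
Sum over $q$ and use the submodularity of $f$. ∎

For $Z=\emptyset$, this yields
$$f(O_i\mid X(t))\le\lambda w_i\,d(t)\qquad(t<1-w_i).\tag{A1}$$

We will also use the following *decay rule*. Suppose a continuous piecewise linear function $\varphi$ satisfies $\varphi\le-\mu\varphi'$ on $[\alpha,\beta]$, where $\mu>0$. Then $\varphi(t)e^{t/\mu}$ is nonincreasing there, so
$$\varphi(\beta)\le\varphi(\alpha)\,e^{-(\beta-\alpha)/\mu}.$$

## B Construction of Hard Instances

A *profile* consists of positive numbers $w_1,\dots,w_N$ with sum $1$, a time $\tau\in(0,1)$, and nonincreasing functions $B_i:[0,\tau]\to\mathbb R_{\ge0}$ with $\sum_iB_i(0)=1$. We require that $\delta:=-(\sum_iB_i)'$ be continuous and nonincreasing, and that
$$B_i(t)\le\lambda w_i\,\delta(t)\qquad\text{for all }i,t.\tag{A2}$$
The number $B_i(t)$ will be the value left in sentence $i$ at time $t$.

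Given $\varepsilon>0$, choose a large integer $K$ and a small $\eta>0$ with $\tau+\eta<1$. Put $\tau_j:=j\tau/K$. Each chunk will cover a measurable set, and $g$ is the measure of the union. There are two kinds of sentences.

- **Stars.** Star $i\in\{1,\dots,N\}$ has a root of length $w_i$ that covers nothing. It has $\lambda$ leaves, each of length $\eta/(2N\lambda)$ and covering measure $B_i(0)/\lambda$. The sets of all leaves are pairwise disjoint.
- **Fillers.** Filler $j\in\{1,\dots,K\}$ is a single chunk of length $(\tau+\eta)/K$. From the set of each leaf of star $i$, it covers measure $(B_i(\tau_{j-1})-B_i(\tau_j))/\lambda$. It also covers a private set. The private measures lie in $[\varepsilon/K,2\varepsilon/K]$ and decrease strictly with $j$. The sets of all fillers are pairwise disjoint.

Let $L:=1+\eta/2$. This is the total length of the stars, so the optimum is at least $1$. Call a star *untouched* if none of its chunks is in $V_X$.

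**Lemma 2.** *For sufficiently large $K$ and small $\eta$, the following hold.*

1. *The fillers fit together and have total value at most $1-\sum_iB_i(\tau)+2\varepsilon$.*
2. *Their values decrease strictly with $j$, and the value of filler $j$ divided by its length exceeds $\delta(\tau_{j-1})+\varepsilon/2$.*
3. *If $X$ contains fillers $1,\dots,j-1$, every path of an untouched star has density at most $\delta(\tau_{j-1})$.*
4. *If $X$ contains all fillers, no path of an untouched star $i$ with $\tau+w_i\ge1$ fits.*

*Proof.* Items 1 and 4 follow by adding lengths and measures.

The nonprivate part of filler $j$ has measure $\int_{\tau_{j-1}}^{\tau_j}\delta$, which is nonincreasing in $j$. The value of this filler divided by its length is at least $(\tau\delta(\tau_j)+\varepsilon)/(\tau+\eta)$. Item 2 now follows from the uniform continuity of $\delta$.

In item 3, a path of star $i$ gains at most $B_i(\tau_{j-1})/\lambda$ and adds length at least $w_i$. Apply (A2). ∎

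**Conversion to word counts.** The comparisons that force the greedy choices in our examples are strict. We may therefore perturb the lengths, and the positive measures of the atoms of the set system, to nearby rationals. We keep $L$ equal to the total length of the stars.

Scale the measures to integers and replace each atom by that many distinct reference words. Then scale the lengths and $L$ to sufficiently large integers, and pad each chunk with words outside the reference. This gives the instances described in Section 4.

## C Proof of Theorem 1

Write $\rho:=\rho_\lambda$, $R:=2\lambda\rho$ and $\theta:=u+h$. Equations (1) and (2) give
$$1-R=Rue^{\theta},\qquad 1-\rho=Re^{u-h}.\tag{A3}$$

We begin with the example. Two large stars are blocked at the same moment, by which time the fillers have covered a small third star entirely.

**Lemma 3.** *The worst-case ratio of Algorithm 1 is at most $\rho$.*

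*Proof.* Put $s:=1/(1+u)$ and $\sigma:=1-s$. Take three stars with $w_1=w_2=s/2$ and $w_3=\sigma$. Define
$$\tau:=\frac{1+\sigma}2,\qquad t_1:=\lambda\sigma\theta,\qquad t_2:=\tau-\lambda\sigma .$$
Then $(t_2-t_1)/\lambda=h-\sigma(1+u)=h-u>0$. Let
$$\delta(t):=\begin{cases}
\dfrac{1-R}{\lambda\sigma}\,e^{-t/(\lambda\sigma)}&(0\le t\le t_1),\\[2mm]
\dfrac{R}{\lambda s}\,e^{-(t-t_1)/\lambda}&(t_1\le t\le t_2),\\[2mm]
\dfrac{R}{\lambda s}\,e^{u-h}&(t_2\le t\le\tau).
\end{cases}$$
This function is nonincreasing. It is continuous by (A3) and $u/\sigma=1/s$. Set
$$B_1(t)=B_2(t):=\frac{\lambda s}2\,\delta(\max\{t,t_1\}),\qquad B_3(t):=\min\{\lambda\sigma,\tau-t\}\,\delta(t).$$
The initial values are $R/2$, $R/2$ and $1-R$. Differentiating on each of the three intervals gives $-(B_1+B_2+B_3)'=\delta$, and (A2) is immediate. Thus we have a profile. It satisfies
$$B_3(\tau)=0,\qquad \sum_iB_i(\tau)=Re^{u-h}=1-\rho .$$

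By Lemma 2, the greedy procedure first takes all fillers in order, obtaining at most $\rho+2\varepsilon$. Since $\tau+s/2=1$, no path of the first two stars then fits. The third star is already fully covered, so the value does not increase further.

A path of either large star has value at most $R/(2\lambda)=\rho$. Every other path covers a subset of what the fillers cover. Hence the output has value at most $\rho+2\varepsilon$, while the optimum is at least $1$. ∎

We turn to the guarantee, using the notation of Appendix A with $Z=\emptyset$. Let $\nu$ be the output value. Since the output is at least as good as every single path,
$$f(O_i)\le\lambda\nu .\tag{A4}$$
Because $\rho<h$, we may assume $\nu<h$. As $\lambda\ge2$, this gives $\nu<1/4$ and $\lambda\nu<1/2$.

Order the sentences so that $w_1\ge w_2\ge\cdots$, and now put
$$s:=w_1+w_2,\qquad\sigma:=1-s,\qquad\tau:=\frac{1+\sigma}2,\qquad C:=\bigcup_{i\ge3}O_i .$$
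Let $y(t):=1-G(t)$. Then $y(t)\ge1-\nu>3/4$ and $y(t)\le\sum_if(O_i\mid X(t))$. Bounding each summand by (A1) or (A4) gives
$$y\le\lambda d\qquad(t<1-w_1),\tag{A5}$$
$$y\le\lambda\nu+\lambda(1-w_1)d\qquad(t<1-w_2),\tag{A6}$$
$$y\le2\lambda\nu+\lambda\sigma d\qquad(t<1-w_2).\tag{A7}$$
Since $y(0)=1>2\lambda\nu$, inequality (A7) shows that $\sigma>0$, and hence $w_1<1$.

To handle unequal $w_1$ and $w_2$, we run the clock at half speed between times $1-w_1$ and $1-w_2$. On $[0,\tau]$, define
$$Y(t):=\begin{cases}y(t)&(t\le1-w_1),\\ y(2t-1+w_1)&(t\ge1-w_1),\end{cases}\qquad D:=-Y' .$$
Then $Y(\tau)=y(1-w_2)$. At corresponding times, $D=d$ on the first piece and $D=2d$ on the second.

**Lemma 4.** *On $(0,\tau)$ we have*
$$Y\le2\lambda\nu+\lambda\sigma D,\qquad Y\le\lambda D.\tag{A8}$$
*Moreover, $\lambda\sigma<1/3$ and $w_2-\sigma>1/8$.*

*Proof.* The first inequality follows from (A7).

The function $\kappa(x):=-\ln(1-x)/x=1+x/2+x^2/3+\cdots$ is increasing. Since $h\le1/4$,
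$$\kappa(h)\le1+\frac{h}{2(1-h)}\le1+\frac{2h}3,\qquad\kappa(2h)\le2\ln2<\frac75 .$$

By (A5) and the decay rule, $1-h<y(1-w_1)\le e^{-2h(1-w_1)}$. Thus $1-w_1<\kappa(h)/2<2/3$. We also have $\lambda\nu<2y/3$, so (A6) implies $y\le2\lambda d$ for $t<1-w_2$. Together with (A5), this proves $Y\le\lambda D$.

The decay rule now gives
$$1-h<Y(\tau)\le e^{-h(1+\sigma)}.\tag{A9}$$
Hence $\sigma<\kappa(h)-1\le2h/3$. Equivalently, $\lambda\sigma<1/3$, and in particular $\sigma<1/6$.

Finally, apply the decay rule to $y-\lambda\nu$ using (A6). This yields
$$1-2h<\frac{1-\nu-\lambda\nu}{1-\lambda\nu}\le\exp\left(-2h\,\frac{1-w_2}{1-w_1}\right).$$
Therefore $1-w_2<\frac75(1-w_1)=\frac75(w_2+\sigma)$. Rearranging gives $w_2-\sigma>(5-19\sigma)/12>1/8$. ∎

Let $r:=f(C\mid X_m)$ be the value left in the smaller sentences when the run ends. The next lemma shows that a positive $r$ forces extra gain late in the run. It also bounds the slope from below throughout $(0,\tau)$.

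**Lemma 5.** *We have $Y(\tau)\ge1-\nu+3r/8$. Moreover, on $(0,\tau)$,*
$$1-\nu-r\le\lambda sD.\tag{A10}$$

*Proof.* For $i\ge3$ we have $w_i\le\sigma$. Thus, for $t<1-\sigma$, submodularity and (A1) give
$$r\le f(C\mid X(t))\le\lambda\sigma d(t)\le d(t)/3 .$$
The interval $(1-w_2,1-\sigma)$ has length greater than $1/8$. Integrating over it and using $y(1-\sigma)\ge1-\nu$ proves the first claim.

Combining that claim with (A9), we obtain
$$r\le\tfrac83(e^{-h}-1+h)\le\tfrac43h^2\le\tfrac1{12}.$$
Hence $b:=1-\nu-r\ge2/3$, and so $\lambda\nu\le3b/4$. Since $f(X_m)\le\nu$, for every $t$ we have
$$b\le f(O_1\mid X_m)+f(O_2\mid X_m)\le f(O_1\mid X(t))+f(O_2\mid X(t)).$$
For $t<1-w_1$, inequality (A1) gives $b\le\lambda sd$. For $1-w_1<t<1-w_2$, inequalities (A1) and (A4) give
$$b/4\le b-\lambda\nu\le\lambda w_2d\le\lambda sd/2 ,$$
so $b\le2\lambda sd$. These two bounds are (A10) on its two pieces. ∎

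**Theorem 1.** *For every integer $\lambda\ge2$, the worst-case ratio of Algorithm 1 is exactly $\rho_\lambda$.*

*Proof.* By Lemma 3, it remains to show $\nu\ge\rho$. Put $t_1:=\lambda\sigma\theta$ and $t_2:=\tau-\lambda\sigma$. Since $\theta<2h\le1/2$, we have $\lambda\sigma(1+\theta)<1/2<\tau$. Thus $0<t_1<t_2<\tau$.

Apply the decay rule to the first inequality of (A8) on $[0,t_1]$, and to the second on $[t_1,t_2]$. With
$$M(\nu):=2\lambda\nu+(1-2\lambda\nu)e^{-\theta},$$
we get $Y(t_1)\le M(\nu)$ and
$$Y(t_2)\le M(\nu)\,e^{-(t_2-t_1)/\lambda}=M(\nu)\,e^{-h+\sigma(1+u)} .$$

On $[t_2,\tau]$, integrate (A10). Lemma 5 and $\sigma/s<1/5$ give
$$Y(t_2)\ge1-\nu+\frac{3r}8+\frac\sigma s(1-\nu-r)\ge\frac{1-\nu}s .$$

Combine the two bounds and apply $xe^{-x}\le e^{-1}$ with $x=s(1+u)$:
$$1-\nu\le M(\nu)\,e^{-h}\,s\,e^{(1-s)(1+u)}\le M(\nu)\,\frac{e^{u-h}}{1+u}.$$
The leftmost expression is strictly decreasing in $\nu$, and the rightmost is increasing. By (A3), $M(\rho)=R(1+u)$, so the two are equal at $\nu=\rho$. Hence $\nu\ge\rho$. ∎

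*Proof of Corollary 1.* The proof of the guarantee used the algorithm only through (A1), (A4) and $f(X_m)\le\nu$. It is valid for every real $\lambda\ge2$.

By submodularity, for any $X$ some set of at most $k$ paths of $O_i$ gains at least $(k/\lambda)f(O_i\mid X)$. Their union has length at most $w_i$. Thus the modified algorithm satisfies (A1) and (A4) with $\lambda/k$ in place of $\lambda$.

For the example, take the profile of Lemma 3 with parameter $\lambda/k$, but keep $\lambda$ leaves in each star. In item 3 of Lemma 2, a union of $k$ paths then gains at most $(k/\lambda)B_i(\tau_{j-1})\le w_i\delta(\tau_{j-1})$. In either large star, such a union has value at most $\rho_{\lambda/k}$. The rest of the proof of Lemma 3 is unchanged. ∎

## D Proof of Theorem 2

**Theorem 2.** *For every integer $\lambda\ge2$, the worst-case ratio of Algorithm 2 is exactly $1/(2\lambda)$.*

*Proof.* Let $\nu$ be the output value, and let $w_1$ be the largest $w_i$. If $w_1=1$, the optimum consists of at most $\lambda$ paths, and $\nu\ge1/\lambda$.

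Otherwise, consider $t<1-w_1$. Every $q\in O_1$ fits with $X(t)$, so $f(q\mid X(t))\le\nu-f(X(t))$. Applying (A1) to the other sentences gives
$$1\le f(X(t))+\lambda\bigl(\nu-f(X(t))\bigr)+\lambda(1-w_1)d(t)\le\lambda\nu+\lambda(1-w_1)d(t).$$
Averaging over $(0,1-w_1)$ yields $1\le\lambda\nu+\lambda G(1-w_1)\le2\lambda\nu$.

For the example, take two stars with roots of length $1/2$ and value $0$. Each has $\lambda$ leaves of length $\eta/(4\lambda)$ and value $1/(2\lambda)$. Add a one-chunk sentence of length $1/2+\eta$ and value $1/(2\lambda)+\varepsilon$. Let values be additive, and let $L=1+\eta/2$.

For small $\eta$, the added sentence is the densest path. Once it is taken, no path of either star fits. The output therefore has value $1/(2\lambda)+\varepsilon$, while the two stars together have value $1$. ∎

## E Proof of Theorem 3

Put $a:=1-e^{-1/\lambda}$, and note that $a\le1/\lambda$.

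**Lemma 6.** *For $\lambda\ge2$, we have $1-(1-1/\lambda)\,e^{-1/(\lambda-1)}\ge2a$.*

*Proof.* With $z:=1/\lambda\le1/2$, the claim reads $(1-z)e^{-z/(1-z)}\le2e^{-z}-1$. Using $e^x\ge1+x+x^2/2$ for $x\ge0$, the left side is at most
$$\frac{(1-z)^3}{1-z+z^2/2}=(1-z)^2-\frac{z^2(1-z)^2}{2-2z+z^2}.$$
The right side is at least $(1-z)^2-z^3/3$. It therefore suffices to show $3(1-z)^2\ge2z(1-z)+z^3$. Here the left side is at least $3/4$ and the right side is at most $5/8$. ∎

**Lemma 7.** *For $\lambda\ge2$, some path $q$ satisfies $f(\mathrm{Greedy}(\{q\}))\ge a$.*

*Proof.* Number the sentences so that $A:=f(O_1)$ is the largest $f(O_i)$, and $w_2$ is the largest $w_i$ with $i\ge2$. Let $q$ be the most valuable path in $O_1$. Then $v:=f(q)\ge A/\lambda$.

Put $x:=w_1-c(q)$. There are at most $\lambda-1$ other paths in $O_1$, and each adds length at most $x$ to $q$. We use the notation of Appendix A with $Z=\{q\}$, so $G(0)=v$.

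*Case 1: $x\ge w_2$.* If $w_1=1$, then $A=1$ and $v\ge a$. Otherwise, let $Q:=\bigcup_{i\ge2}O_i$. Submodularity gives $f(Q+q)\ge v+f(Q\mid O_1)=v+1-A$.

For $t<1-w_1$ we have $c(q)+t+w_2\le1$, so Lemma 1 yields
$$v+1-A-G(t)\le\lambda(1-w_1)d(t).$$
By the decay rule, $G(1-w_1)\ge v+a(1-A)\ge a$, where the last step uses $v\ge aA$.

*Case 2: $x<w_2$.* Put $\sigma:=1-w_1-w_2$, $C:=\bigcup_{i\ge3}O_i$ and $A':=f(C\mid O_1)$. Since $f(O_2)\le A$, we have $A'\ge1-2A$.

For $t<x+\sigma$ we have $c(q)+t+w_2\le1$, so Lemma 1 applies to every optimal path. Applying it to $O_1$ and to $O_1\cup C$ gives
$$A-G\le(\lambda-1)x\,d,\qquad A+A'-G\le\bigl((\lambda-1)x+\lambda\sigma\bigr)d .$$
The first inequality, used on $[0,x/\lambda]$, gives
$$A-G(x/\lambda)\le(A-v)\,e^{-1/(\lambda(\lambda-1))}.$$
The interval $[x/\lambda,x+\sigma]$ has length $((\lambda-1)x+\lambda\sigma)/\lambda$. Using the second inequality there gives
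$$A+A'-G(x+\sigma)\le(A-v)\,e^{-1/(\lambda-1)}+A'e^{-1/\lambda}.$$
These estimates also hold when an interval has length zero: $x=0$ implies $A=v$, and $\sigma=0$ implies $A'=0$.

Finally, $A-v\le(1-1/\lambda)A$, so Lemma 6 yields
$$G(x+\sigma)\ge2aA+aA'\ge a .\qquad∎$$

**Theorem 3.** *For all fixed integers $\lambda\ge2$ and $k\ge1$, the worst-case ratio of Algorithm 3 is exactly $1-e^{-1/\lambda}$.*

*Proof.* Lemma 7 gives the guarantee. For the example, fix $\varepsilon\in(0,1)$ and an integer $N>2k/\varepsilon$. Use the profile
$$w_i=\frac1N,\qquad\tau=1-\frac1N,\qquad B_i(t)=\frac{e^{-t/\lambda}}N,\qquad\delta(t)=\frac{e^{-t/\lambda}}\lambda .$$
Take $K\ge N$, so that a filler is shorter than a root of a star.

Consider a run from any feasible $Z$ with $|Z|\le k$. We claim that it never enters a star untouched by $Z$. Suppose otherwise, and consider the first such step.

Since a path of an untouched star fits, item 4 of Lemma 2 shows that some filler is still missing. Let $j$ be the first missing filler. It fits too, because it is shorter than that path.

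At most $k$ stars have been touched. They cover at most a fraction $k/N$ of the nonprivate part of filler $j$. Since $\delta\le1$, this lowers its density by at most $k/N<\varepsilon/2$. By items 2 and 3 of Lemma 2, filler $j$ is therefore strictly denser than every path of an untouched star. This contradicts the greedy rule.

Every run thus uses only fillers and at most $k$ stars, so its value is at most $a+2\varepsilon+k/N<a+3\varepsilon$. The optimum is at least $1$, and $\varepsilon$ is arbitrary. ∎
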